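# Trading Leaves for Reassessments: The Price of Interpretability in Sequential Triage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree policy prescribes one small decision tree at each assessment of a patient. Its interpretability is usually measured by the size of these trees, while the schedule of assessments is chosen separately. We ask whether more frequent reassessment can replace larger trees, and we determine the exchange rate. In our model, $p$ health features follow a Gaussian random walk and exclusion from treatment is final. Suppose that each tree has $K\ge p+1$ leaves and that the guideline uses at most $M$ successive trees per unit of time. We prove that the best tree policy falls short of the optimal unconstrained policy by
$$\Theta\left(\min\left\{K^{-2/(p-1)},\ (KM)^{-2/(p+1)}\right\}\right),$$
uniformly in the reassessment frequency. Thus trees with a single excluding leaf become optimal as reassessments become frequent, whereas trees of depth less than $p$ never do. Beyond an explicit frequency, every tree policy whose loss is within a constant factor of the best must change its tree in a constant fraction of the periods, although the optimal unconstrained policy is stationary. The total number of distinct leaves needed for a given performance cannot be reduced in this way.

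**Keywords:** Triage guidelines, Tree policies, Interpretable Machine Learning, Optimal stopping, Markov Decision Process

## 1. Introduction

Guidelines for rationing life-saving equipment are applied under pressure and must withstand public scrutiny, so they have to be simple. The New York State ventilator guidelines, for example, assess each patient at triage and again after two and five days, each time with a short table (New York State Task Force 2015). Grand-Clément et al. (2021) formalize such guidelines as *tree policies* for a Markov Decision Process (MDP). Each period has its own decision tree, and interpretability is enforced by bounding the size of each tree.

The designer of a guideline therefore chooses both the size of the trees and the frequency of reassessment. The second choice is not dictated by the data: the severity scores in Grand-Clément et al. (2021) are recorded every two hours. It is not obvious how the two choices interact. A small tree misclassifies some patients, and each reassessment is another occasion to exclude someone by mistake. However, each reassessment also brings a new tree, which may catch a patient whom the previous trees missed.

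We study this interaction through the *price of interpretability*. This is the gap between the best tree policy and the best unconstrained policy *with the same reassessment times*. Our contributions are as follows.

- *The exchange rate between leaves and reassessments.* We determine the price up to constant factors for every instance of a monotone triage model with $p$ features. With $K$ leaves and $H$ reassessments per unit of time, it is of order $K^{-2/(p-1)}$ until $H$ reaches $K^{2/(p-1)}$. From then on it is of order $(KH)^{-2/(p+1)}$, so that leaves and reassessments are interchangeable. The price vanishes as $H\to\infty$ if and only if $K\ge p+1$.
- *The cost of slowly varying guidelines.* If only $M$ successive trees are allowed per unit of time, the same formula holds with $M$ in place of $H$. Grand-Clément et al. (2021) leave open both suboptimality bounds for tree policies and the treatment of slowly varying trees. Our theorem gives the sharp order of the attainable loss for both in our model.
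- *An order-optimal construction.* We attain the rate by rotating through small trees. None of them ever excludes a patient whom the optimal policy would maintain.
- *Consequences for measuring interpretability.* When reassessment is frequent, the best tree policies necessarily chatter. A loss of $\varepsilon$ always requires order $\varepsilon^{-(p-1)/2}$ distinct leaves in total, however they are spread over time. The benefit of rotation disappears if exclusion is reversible.

**Outline.** After reviewing related work, we present the model in Section 2. Section 3 states the results and describes the construction. Section 4 discusses implications and limitations. The main proofs are in the appendices.

### 1.1. Related literature

**Tree policies and interpretable stopping.** Grand-Clément et al. (2021) establish structural properties of optimal tree policies, prove NP-hardness and propose two heuristics. The closest approximation result is Theorem 2 of Ciocan and Mišić (2022). It shows that, under a regularity condition, sufficiently deep trees approximate an optimal stopping policy arbitrarily well. It gives neither a rate nor a lower bound. In our model we obtain both, and we show that the depth need not grow. Vos and Verwer (2023) and Kinská et al. (2026) compute small tree controllers for a given finite MDP. The term "price of interpretability" is from Bertsimas et al. (2019).

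**Approximation rates.** Counting the grid cells that meet a decision boundary is standard for classification trees (Scott and Nowak 2006), and it explains the exponent $2/(p-1)$ for a single period. Xu et al. (2026) study the trade-off between leaves and accuracy in static prediction. In optimal stopping, Belomestny (2011) relates the loss to errors in the stopping regions for a fixed number of dates. Dupuis and Wang (2005) quantify the effect of the monitoring frequency on unconstrained one-dimensional problems. We are not aware of earlier rates that are joint in the size of the trees and the frequency of decisions.

**Diffusion and switching traps.** Small or rapidly gated traps can absorb a diffusing particle almost as well as a permanent absorbing surface (Berg and Purcell 1977, Szabo et al. 1982, Bressloff and Lawley 2015). Our construction rests on this physical intuition, which is also related to chattering controls (Warga 1972). Our lower bound must in addition cover every sequence of trees, including those that exclude patients too early. The boundary estimates in Appendix A are discrete versions of the growth and nondegeneracy arguments for the obstacle problem (Caffarelli 1998).

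## 2. Model of sequential triage

### 2.1. Patient health and rewards

We take the natural length of a stay as the unit of time, and we assess the patient $H$ times per unit. Write $\Delta=1/H$ and $\rho=e^{-\Delta}$. The state in period $t=0,1,\dots$ is a vector of $p\ge2$ severity features,
$$X_t=X_0+W_{t\Delta}\in\mathbb R^p .$$
Here $W$ is a driftless Brownian motion with positive definite covariance $\Sigma$, and $X_0$ is an independent nondegenerate Gaussian vector. We write $P$ for the one-period transition operator.

There are two actions. *Maintain* earns $\Delta f(X_t)$, and *exclude* ends the rewards permanently. The rate $f$ is the benefit of treatment net of a price for the resource. As in Grand-Clément et al. (2021), capacity thus enters through the rewards. The factor $\rho$ can be read as the probability that the stay does not end naturally within a period. A policy $\pi$ that excludes in period $\sigma\le\infty$ has return
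$$R(\pi)=\mathbb E\sum_{t<\sigma}\rho^t\Delta f(X_t).$$
The path $X$ remains defined after $\sigma$. We assume throughout that every feature matters and that larger values are worse.

**Assumption 1.** The function $f$ is $C^2$ with bounded second derivatives. For some $L\ge1$, we have $-L\le\partial_if\le-1/L$ for all $i$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors. Vector inequalities are componentwise, and $a^-=\max\{-a,0\}$. The positive constants $c,C$ may change from line to line. They depend only on $p$, $f$, $\Sigma$ and the law of $X_0$.

### 2.2. The optimal unconstrained policy

Let $V(x)$ be the optimal return from state $x$. The Bellman equation is
$$Q=\Delta f+\rho PV,\qquad V=\max\{Q,0\}.$$
It is optimal to exclude at the first entry time $\tau^\star$ into $S=\{Q\le0\}$. This policy is stationary.

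Using the same stopping time from two starting points shows that inequalities between translates of $f$ pass to $V$ and $Q$. Hence $V$ is nonincreasing and $C$-Lipschitz, and $Q$ decreases at least linearly in the direction $\mathbf 1$. We define the *excess severity* $d(x)$ as the unique number with $Q(x-d(x)\mathbf 1)=0$.

Then $S=\{d\ge0\}$. The function $d$ is nondecreasing and satisfies $d(x+a\mathbf 1)=d(x)+a$, so it is 1-Lipschitz for $\|\cdot\|$. With $\kappa=1/(pL^2)$ and $a\ge 0$, we have $f(\cdot-ae_i)\ge f(\cdot-\kappa a\mathbf 1)$. Therefore
$$d(x-ae_i)\le d(x)-\kappa a. \tag{1}$$

The loss of a policy is $\mathrm{Loss}(\pi)=\mathbb EV(X_0)-R(\pi)$. Since $V-\Delta f-\rho PV=Q^-$, telescoping gives the standard identity
$$\mathrm{Loss}(\pi)=\mathbb E\,\ell(X),\qquad \ell(X)=\sum_{t<\sigma}\rho^tQ^-(X_t)+\rho^\sigma V(X_\sigma). \tag{2}$$
The last term is zero if $\sigma=\infty$. The sum charges late exclusion, and the last term charges early exclusion. Note that $Q^-\le\Delta|f|$.

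## 3. The price of interpretable policies

### 3.1. Tree policies

A decision tree partitions $\mathbb R^p$ by splits "$x_i\le a$". Each leaf is a box $\prod_i(a_i,b_i]$, possibly unbounded, and is labeled with an action.

**Definition 1.** A (Markovian) *tree policy* is a sequence $T_0,T_1,\dots$ of labeled trees. It excludes in the first period $t$ in which $X_t$ lies in an excluding leaf of $T_t$. A *spell* is a maximal run of consecutive periods with the same tree.

For $1\le M\le H$, let $\mathrm{Price}(K,M,H)$ be the infimum of the loss over tree policies with at most $K$ leaves per tree and at most $M$ spells in each block $\{jH,\dots,(j+1)H-1\}$.

The case $M=H$ places no restriction on changes and corresponds to the Markovian tree policies of Grand-Clément et al. (2021). Stationary policies are feasible for every $M$. The following example shows why changes can help.

**Example 1.** Replace $X$ by a chain on a finite subset of $\mathbb R^p$ that moves with probability at most $\lambda\Delta$ per period. Let $f$ be arbitrary, and let $S$ consist of $J$ states. A tree with $2p+1$ leaves can exclude any one of these states and no other state. Cycle through these $J$ trees.

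If $H\ge2\lambda J$, a patient in $S$ stays in place for a whole cycle, and is then excluded, with probability at least $1/2$. The expected number of periods maintained in $S$ is thus at most $2J$. By (2), the loss is at most $2J\max|f|/H$.

This bound deteriorates as the features are measured more finely. It also says nothing about the best use of the leaves.

### 3.2. Main result

**Theorem 1.** *There are constants $c,C,H_0$ such that the following holds for all $H\ge H_0$.*

1. *For all $K\ge p+1$ and $1\le M\le H$,*
$$c\,\varepsilon_{K,M}\le \mathrm{Price}(K,M,H)\le C\,\varepsilon_{K,M},\qquad \varepsilon_{K,M}=\min\left\{K^{-\frac2{p-1}},\,(KM)^{-\frac2{p+1}}\right\}.$$
2. *Every tree policy whose trees have depth less than $p$ has loss at least $c$. This applies in particular when $K\le p$.*

The lower bounds hold for every instance of the model, including those with linear $f$. We assume $H\ge H_0$ from now on.

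**Intuition on the exponents.** Resolving the boundary of $S$ to accuracy $z$ costs about $z^2$ and requires about $z^{-(p-1)}$ boxes. A patient needs time of order $z^2$ to move a distance $z$. Because exclusion is final, it suffices that each box be used once during that time. In that time the guideline presents about $K(1+Mz^2)$ boxes. Solving $K(1+Mz^2)=z^{-(p-1)}$ gives $z^2\asymp\varepsilon_{K,M}$.

The next two subsections make this argument precise. Together they prove Theorem 1.

### 3.3. A construction attaining the rate

Let $F(s)=\frac12+\frac1\pi\arctan s$. The *$q$-grid* cuts each axis at the points $F^{-1}(j/q)$, $0<j<q$, and its cells are indexed by $\{1,\dots,q\}^p$. A cell is *full* if it is contained in $S$, *empty* if it is disjoint from $S$, and *mixed* otherwise. A *diagonal* is a maximal family of cells whose indices differ by multiples of $\mathbf 1$.

**Algorithm 1 (Rotating trees).**

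1. Set
$$n=\max\Big\{1,\Big\lfloor\big(\tfrac{K}{p^2+p+2}\big)^{\frac1{p-1}}\Big\rfloor\Big\},\qquad N=\max\Big\{1,\Big\lfloor\big(\tfrac M{n^2}\big)^{\frac1{p+1}}\Big\rfloor\Big\}.$$
Call the $n$-grid *coarse* and the $nN$-grid *fine*.
2. Build a base tree by splitting the first $p-1$ coordinates into the coarse columns. In each column, use one maintaining leaf for the empty cells, one excluding leaf for the full cells, and one maintaining leaf for each mixed cell.
3. If $N=1$, use the base tree in every period, set $J=m=1$, and stop.
4. Each mixed coarse cell is an array of $N^p$ fine cells. Number its diagonals $1,\dots,J$. To obtain tree $j$, refine every mixed coarse cell of the base tree as follows. Find the lowest full fine cell on its $j$th diagonal, if there is one. Exclude those fine cells of the coarse cell whose indices are all at least as large.
5. Set $m=\lceil2H/M\rceil$. At each multiple of $m$, draw one of the $J$ trees uniformly and independently, and use it for $m$ periods.

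**Proposition 1.** *Let $K\ge p+1$. Every outcome of Algorithm 1 is feasible in Definition 1 and excludes only states in $S$. It uses at most $C\varepsilon_{K,M}^{-(p-1)/2}$ distinct leaves. The loss, averaged over the draws, is at most $C\varepsilon_{K,M}$.*

The proof is in Appendix B. Some outcome of the draws is at least as good as the average, which gives the upper bound of Theorem 1 with a deterministic tree policy.

### 3.4. A lower bound for all tree policies

Call a leaf *pointed* if all of its $p$ lower endpoints are finite. Given $z>0$, let $k=\lceil z^2/\Delta\rceil$. Let $\nu_t$ be the number of distinct pointed leaves in the trees $T_s$ with $t-k<s\le t$ and $0\le s<3H$. Set
$$\bar\nu(z)=\frac1H\sum_{t<4H}\nu_t .$$
This measures how many different pointed leaves a patient meets during a time $z^2$.

**Proposition 2.** *There is a constant $z_0>0$ such that, for every tree policy $\pi$ and all $0<z\le z_0$,*
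$$\mathrm{Loss}(\pi)\ge z^2\big(c-Cz^{p-1}\bar\nu(z)\big).$$

The proof is in Appendix C. Its main idea is to consider a patient who is excluded at nearly the right time, but far from the lower corner of the leaf. A second patient, slightly healthier in one feature along the entire path, falls into the same leaf and is excluded too early. Accurate exclusions must therefore occur near corners, and few patients pass near any given corner.

To deduce Theorem 1, suppose that the first $3H$ periods contain at most $3M$ spells. A spell of length $u$ contributes at most $K(u+k-1)$ to $\sum_t\nu_t$. Since $(k-1)\Delta\le z^2$, we get $\bar\nu(z)\le3K(1+Mz^2)$. Taking $z$ to be a small constant multiple of $\sqrt{\varepsilon_{K,M}}$ gives
$$\mathrm{Loss}(\pi)\ge c\,\varepsilon_{K,M}. \tag{3}$$
A tree of depth less than $p$ has no pointed leaf. In that case $\bar\nu=0$, and $z=z_0$ gives the second statement of Theorem 1.

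**Remark 1.** Theorem 1 also holds for any finite horizon of at least $3H$ periods with terminal reward $V$. This change only deletes the later terms of (2), and the lower bound uses only periods before $3H$.

### 3.5. Structural consequences

First, near-optimal tree policies must chatter when reassessment is frequent.

**Corollary 1.** *For every $\alpha\ge1$ there are $c_\alpha,C_\alpha>0$ with the following property. Let $K\ge p+1$ and $H\ge C_\alpha K^{2/(p-1)}$. Every $K$-leaf tree policy with loss at most $\alpha\,\mathrm{Price}(K,H,H)$ has at least $c_\alpha H$ spells in its first $3H$ periods.*

*Proof.* Let $s$ be the number of these spells and let $M=\lceil s/3\rceil$. By (3) and Proposition 1, $\varepsilon_{K,M}\le C\alpha(KH)^{-2/(p+1)}$. For $C_\alpha$ large, the right side is less than $K^{-2/(p-1)}$. Hence $\varepsilon_{K,M}=(KM)^{-2/(p+1)}$, and $s\ge M\ge c_\alpha H$. ∎

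Second, rotation spreads the complexity of a guideline over time without reducing it.

**Corollary 2.** *A tree policy with at most $\Gamma$ distinct leaves over all periods has loss at least $c\,\Gamma^{-2/(p-1)}$.*

*Proof.* We have $\bar\nu\le4\Gamma$. Apply Proposition 2 with $z$ a small constant multiple of $\Gamma^{-1/(p-1)}$. ∎

By Proposition 1, Algorithm 1 attains this bound as well, up to constants.

Third, the gain from rotation is due to irreversibility.

**Proposition 3.** *Suppose instead that exclusion forfeits only the reward of the current period and does not affect the dynamics. Then every $K$-leaf tree policy loses at least $cK^{-2/(p-1)}$ relative to the optimal unconstrained policy, for every $H$.*

The proof is in Appendix C.

## 4. Discussion for triage guidelines

**Measuring interpretability.** A bound on the size of each tree is a weak requirement when reassessment is frequent. With two features, three leaves per period achieve a loss of order $H^{-2/3}$. Each tree is easy to read, but the guideline changes constantly and contains as many distinct leaves as a large tree. We do not recommend such guidelines. Corollary 1 shows that a good optimizer will produce them unless it is prevented from doing so. Bounding the number of spells, or the total number of distinct leaves, prevents this.

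**When one tree is enough.** If $H\le K^{2/(p-1)}$, a stationary tree is within a constant factor of the best tree policy, as Algorithm 1 with $M=1$ shows. Beyond that frequency, stationarity multiplies the loss by a factor of order $(H/K^{2/(p-1)})^{2/(p+1)}$. The first heuristic of Grand-Clément et al. (2021) fits a tree to the optimal rule of each period separately. Here that rule is the same in all periods. With a deterministic fitting routine, this approach therefore returns a stationary policy and loses at least this factor.

**Limitations.** The sharp rates are proved for driftless Gaussian dynamics, monotone rewards and univariate splits. Capacity is represented only by a price. The constants depend on the dimension and are not optimized. The results describe scaling, and they do not evaluate any existing guideline with three assessments.

## 5. Conclusion

We have determined, up to constants, how the price of interpretability in a triage model depends on the size of the trees and on how often they change. Frequent reassessment can replace leaves down to a minimum of $p+1$, but only through rapidly changing guidelines. Natural next steps are to treat multivariate splits and state-dependent dynamics, and to identify the sharp constants.

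## Appendix A. Estimates near the exclusion boundary

Let $g_k$ be the density of $N(0,k\Delta\Sigma)$. Comparing exponents gives
$$g_k(y)\le Cg_{2k}(y+h)\ \text{ for }\|h\|\le\sqrt{k\Delta},\qquad |\nabla g_1|\le C\Delta^{-1/2}g_2. \tag{4}$$

**Lemma 1.** *There are constants $H_0$, $B\ge1$ and $r_0\in(0,1]$ such that the following holds for $H\ge H_0$.*

1. *$|d(0)|\le C$.*
2. *$Q^-(x)\le C\sqrt\Delta\,d(x)$ for $x\in S$.*
3. *If $r\ge\sqrt\Delta$ and $d(x)\ge-r$, then $\mathbb P_x(\tau^\star\ge H)\le Cr$.*
4. *Let $0<z\le r_0$ and $w=\max\{z,\sqrt\Delta\}$. Then $V\ge czw$ on $\{d\le-Bz\}$, and $Q^-\ge cz\Delta/w$ on $\{d\ge z/2\}$.*

*Proof.* Throughout, $x_0$ denotes a point with $d(x_0)=0$, so that $Q(x_0)=V(x_0)=0$.

**Step 1: $-C\le f(x_0)\le-c$.** Since $Q\ge\Delta f$, we have $f(x_0)\le0$. Let $s=k\Delta\le1$. Starting from $x_0$, maintain for $k$ periods, and then for $k$ more if $\langle\nabla f(x_0),X_k-x_0\rangle>0$. The positive part of this inner product has mean at least $c\sqrt s$. Taylor's formula therefore gives
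$$0=V(x_0)\ge-2s|f(x_0)|+cs^{3/2}-Cs^2 .$$
For $H_0$ large, we can take $s$ within a factor of two of a sufficiently small constant. This yields $|f(x_0)|\ge c$.

For the other bound, let $h(y)=|y-x_0|^2$. Using $Ph=h+\Delta\operatorname{tr}\Sigma$ and $1-\rho\ge\Delta/2$, we obtain
$$\Delta f+\rho Ph-h\le\Delta\big(f(x_0)+L\sqrt{ph}+\operatorname{tr}\Sigma-h/2\big)\le\Delta\big(f(x_0)+C\big).$$
If the right side were negative, $h$ would be a nonnegative supersolution of the Bellman equation, so that $V\le h$. This would give $Q(x_0)<h(x_0)=0$, a contradiction. Thus $f(x_0)\ge-C$.

Part 1 follows by taking $x_0=-d(0)\mathbf 1$ and using Assumption 1.

**Step 2: quadratic growth.** Iterating $V\ge\Delta f+\rho PV$ at $x_0$ gives
$$P^jV(x_0)\le Cj\Delta\qquad\text{for } j\Delta\le4. \tag{5}$$
Let $\sqrt\Delta\le r\le1$ and $k=\lceil r^2/\Delta\rceil$, so that $r^2\le k\Delta\le2r^2$. Iterate $V\le\Delta|f|+PV$, and then use (4) and (5):
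$$V(x_0-r\mathbf 1)\le Ck\Delta+P^kV(x_0-r\mathbf 1)\le Ck\Delta+CP^{2k}V(x_0)\le Cr^2 .$$
For $r>1$ the same bound follows from the Lipschitz property. By monotonicity,
$$V\le Cr^2\ \text{ on }\{d\ge-r\},\qquad\text{for all } r\ge\sqrt\Delta. \tag{6}$$

For Part 2, let $x\in S$ and $x_0=x-d(x)\mathbf 1$. By (4), monotonicity and (5),
$$|\nabla PV(x)|\le C\Delta^{-1/2}P^2V(x)\le C\Delta^{-1/2}P^2V(x_0)\le C\sqrt\Delta .$$
So $|\nabla Q|\le C\sqrt\Delta$ on $S$, and we integrate from $x_0$ to $x$.

For Part 3, start from $x-r\mathbf 1$ and use the stopping time that is optimal from $x$. This gives
$$V(x-r\mathbf 1)\ge V(x)+\frac{pr}L\,\mathbb E_x\sum_{t<\tau^\star}\rho^t\Delta\ge cr\,\mathbb P_x(\tau^\star\ge H).$$
The left side is at most $Cr^2$ by (6).

**Step 3: nondegeneracy.** By Step 1, there are $c_0>0$ and $r_0\in(0,1]$ such that $f(y)\le-c_0$ whenever $|y-x_0|\le r_0$. Take $H_0\ge r_0^{-2}$. For $\sqrt\Delta\le r\le r_0$, define
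$$\varphi(y)=\eta\big(|y-x_0|^2+|y-x_0|^4/r^2\big).$$
On the ball $|y-x_0|\le r$, we have $P\varphi-\varphi\le C\eta\Delta$. Fix the constant $\eta>0$ so that this bound is less than $c_0\Delta$.

The function $V-\varphi$ has a global maximizer $y$, and $V(y)\ge\varphi(y)$. Either $y=x_0$ or $V(y)>0$. In both cases $V(y)=Q(y)$. If $|y-x_0|\le r$, then
$$V(y)\le-c_0\Delta+PV(y)\le-c_0\Delta+V(y)+(P\varphi-\varphi)(y)<V(y),$$
which is impossible. Hence $|y-x_0|>r$ and $V(y)\ge\eta r^2$.

By (6), $\varphi(y)\le V(y)\le C|y-x_0|^2$. This forces $|y-x_0|\le Br$ for a constant $B\ge1$, so $y\ge x_0-Br\mathbf 1$. Monotonicity now gives
$$V\ge\eta r^2\ \text{ on }\{d\le-Br\},\qquad\text{for }\sqrt\Delta\le r\le r_0. \tag{7}$$

**Step 4: scales below $\sqrt\Delta$.** Let $x=x_0+a\mathbf 1$ with $|a|\le\sqrt\Delta$, and consider the cylinder
$$Z=\{x_0+u+s\mathbf 1:\ u\perp\mathbf 1,\ |u|\le\sqrt\Delta,\ |s|\le(B+1)\sqrt\Delta\}.$$
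For $y\in Z$ we have $g_1(y-x)\ge c\Delta^{-p/2}$. Along each segment of $Z$ parallel to $\mathbf 1$, the function $V$ falls from at least $\eta\Delta$ to zero, by (7). Since $V$ is Lipschitz and nonincreasing,
$$-\langle\mathbf 1,\nabla Q(x)\rangle\ge\rho\int_Z-\langle\mathbf 1,\nabla V(y)\rangle\,g_1(y-x)\,dy\ge c\,\Delta^{-p/2}\Delta^{(p-1)/2}\Delta=c\sqrt\Delta .$$
Integrating and using monotonicity, we obtain for every $x$
$$|Q(x)|\ge c\sqrt\Delta\,\min\{|d(x)|,\sqrt\Delta\}. \tag{8}$$

The bound on $V$ in Part 4 follows from (7) if $z\ge\sqrt\Delta$, and from (8) otherwise. The bound on $Q^-$ follows from (8), because $\sqrt\Delta\min\{z,\sqrt\Delta\}=z\Delta/w$. ∎

## Appendix B. Proof of Proposition 1

Let $z=1/(nN)$, and let $U\subseteq S$ be the union of the full fine cells. We have $n^{p-1}\asymp K$ and $z^2\asymp\varepsilon_{K,M}$.

**The trees.** The set $S$ is increasing. In each column, the empty cells therefore come first and the full cells come last. If a cell meets $S$, all higher cells on its diagonal are full, so each diagonal contains at most one mixed cell. An array of side $q$ has at most $pq^{p-1}$ diagonals. Hence there are at most $pn^{p-1}$ mixed coarse cells, and $J\le pN^{p-1}$.

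Step 4 of the algorithm uses at most $p$ splits per mixed cell. Each tree thus has at most $(2+p(p+1))n^{p-1}$ leaves, and at most $p+1$ leaves if $n=1$. In either case it has at most $K$ leaves. The number of distinct leaves is at most $JK\le Cz^{-(p-1)}$.

A cell whose indices dominate those of a full cell is full. So every tree excludes only points of $U$, and every point of $U$ is excluded by at least one of the $J$ trees.

If $N\ge2$, then $M\ge n^2N^{p+1}$. Each block then has at most $1+\lceil M/2\rceil\le M$ spells. Moreover $m\le 3H/M$, and
$$z^2\ge N^{p-1}/M\ge\Delta,\qquad Jm\le3pz^2/\Delta\qquad(N\ge2). \tag{9}$$

**Decomposition of the loss.** Exclusion occurs only in $S$, so the last term of (2) vanishes. For $b\in\{2,4,8,\dots\}$, define
$$S_b=S\cap\{b/2\le1+\|x\|<b\},\qquad \Lambda_b=\sum_t\rho^t\,\mathbb E\big[Q^-(X_t);\ t<\sigma,\ X_t\in S_b\big].$$
The expectation includes the random draws. The average loss is $\sum_b\Lambda_b$, so it suffices to prove $\Lambda_b\le Cz^2b^{-3}$.

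On $S_b$ we have $Q^-\le Cb\Delta$. Doob's inequality on unit time intervals gives
$$\mathbb E\sup_t\rho^t(2+\|X_t\|)^8\le C,\qquad \sum_t\rho^t\Delta\,\mathbb E(2+\|X_t\|)^8\le C. \tag{10}$$

Fix $b$ and let $r=16zb^2$. If $u\in S$ and $F(y_i)\ge F(u_i)+z$ for all $i$, then the fine cell of $y$ lies above $u$, and so $y\in U$. On $[-2b,2b]$ we have $F'\ge1/(16b^2)$. Consequently, when $r\le b$,
$$x\in S_b,\ y\ge x+r\mathbf 1\ \Rightarrow\ y\in U,\qquad\quad x\in S_b\setminus U\ \Rightarrow\ d(x)<r. \tag{11}$$

**Case 1: $r>b$.** By (10), $\Lambda_b\le Cb^{-7}$. Since $16zb>1$, this is at most $Cz^2b^{-5}$.

**Case 2: $\sqrt\Delta\le r\le b$.** Let $k=\lceil3pr^2/\Delta\rceil$. Then $k\ge Jm$, by (9) if $N\ge2$ and trivially otherwise. Condition on the past at a period $t<\sigma$ with $X_t\in S_b$.

By Brownian scaling, with probability at least $c$ we have $X_{t+j}\ge X_t+r\mathbf 1$ for all $k<j\le2k$. By (11), the patient then spends these $k$ periods in $U$. They contain at least $J$ fresh draws, each of which excludes the current state with probability at least $1/J$. Hence $\sigma\le t+2k$ with conditional probability at least $c$. Using (10),
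$$\sum_t\rho^t\,\mathbb P(t<\sigma,\,X_t\in S_b)\le C\,\mathbb E\sum_t\rho^t\,1\{t<\sigma\le t+2k,\ X_t\in S_b\}\le Ckb^{-8}.$$
Thus $\Lambda_b\le Cr^2b^{-7}\le Cz^2b^{-3}$.

**Case 3: $r<\sqrt\Delta$.** Here $z<\sqrt\Delta$, so $N=1$ by (9), and $\sigma$ is the entry time into $U$. Only states in $D=S_b\setminus U$ contribute to $\Lambda_b$. On $D$ we have $0\le d<r$, and so $Q^-\le Cr\sqrt\Delta$ by Lemma 1.

The translates $D+jr\mathbf 1$, $1\le j\le\lfloor\sqrt\Delta/r\rfloor$, are disjoint. By (11) they lie in $U'=U\cap\{2+\|y\|\ge b/2\}$. Applying (4) to each translate and averaging, we get for every $x$
$$\mathbb P_x(X_1\in D)\le\frac{Cr}{\sqrt\Delta}\,\mathbb P_x(X_2\in U').$$
For $t\ge1$, the event $\{\sigma\ge t\}$ is determined in period $t-1$. Also, $X_{t+1}\in U'$ implies $\sigma\le t+1$. Therefore
$$\sum_{t\ge1}\rho^t\,\mathbb P(t<\sigma,\,X_t\in D)\le\frac{Cr}{\sqrt\Delta}\,\mathbb E\sum_{t\ge1}\rho^t\,1\{\sigma\in\{t,t+1\},\ X_{t+1}\in U'\}\le\frac{Cr}{\sqrt\Delta}\,b^{-8}.$$
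For $t=0$, the set $D$ has volume at most $Crb^{p-1}$. The Gaussian decay of the density of $X_0$ then gives $\mathbb P(X_0\in D)\le Crb^{-8}$. Thus $\Lambda_b\le Cr^2b^{-8}\le Cz^2b^{-4}$. ∎

## Appendix C. Proofs of the lower bounds

### Proof of Proposition 2

Let $z_0=\min\{r_0,1/B\}$ and fix $z\le z_0$. Set $w=\max\{z,\sqrt\Delta\}$ and $A=(B+3)/\kappa$. The integer $k=\lceil z^2/\Delta\rceil$ satisfies
$$w^2/\Delta\le k\le H,\qquad (k-1)\Delta\le z^2 .$$
The *corner* of a pointed leaf $\prod_i(a_i,b_i]$ is the cube $\prod_i(a_i,a_i+Az]$. Other leaves have an empty corner.

**Step 1: paths that cross the boundary gently.** Let $\theta$ be the first period with $d(X_t)>z$. By Lemma 1, there is a constant $C_0$ such that
$$\min_ix_i-C_0\le d(x)\le\max_ix_i+C_0 .$$
Let $G_0$ be the event that $\|X_0\|\le C_0+3$, that $d(X_t)\le-1$ for all $t\le H$, and that $\theta\le2H$. It occurs whenever
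$$\|X_0+(C_0+2)\mathbf 1\|\le\tfrac12,\qquad \sup_{s\le1}\|W_s\|\le\tfrac12,\qquad X_0+W_2\ge(C_0+2)\mathbf 1 .$$
Hence $\mathbb P(G_0)\ge c$.

We next control the overshoot. We claim that if $d(x)\le z$, then
$$\mathbb P_x\big(z<d(X_1)\le2z\big)\ge c\,\frac zw\,\mathbb P_x\big(d(X_1)>z\big). \tag{12}$$
Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell 1975) states that if a Borel set has standard Gaussian measure $\Phi(s)$, then its Euclidean $\delta$-neighborhood has measure at least $\Phi(s+\delta)$.

Apply this to $\Omega=\{u:\ d(x+\sqrt\Delta\,\Sigma^{1/2}u)\le z\}$. This set contains $\{\Sigma^{1/2}u\le0\}$, so its measure is $\Phi(s)$ with $s\ge-C$. For $\delta=cz/\sqrt\Delta$, the corresponding value of $d$ is at most $2z$ on the $\delta$-neighborhood of $\Omega$. The normal hazard rate is increasing, so
$$\Phi(s+\delta)-\Phi(s)\ge(1-e^{-c\delta})(1-\Phi(s)).$$
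Since $\min\{1,z/\sqrt\Delta\}=z/w$, this proves (12).

Let $G$ be the event that $G_0$ holds, that $d(X_\theta)\le2z$, and that $\|X_{\theta+j}-X_\theta\|\le z/2$ for $0\le j<k$. For each $t\in(H,2H]$, condition on the path up to period $t-1$ and apply (12) to the event $\theta=t$. Then sum over $t$, and use the strong Markov property and Brownian scaling for the last condition. This gives
$$\mathbb P(G)\ge cz/w. \tag{13}$$

**Step 2: three alternatives.** There is a constant $c_1>0$ such that every path in $G$ satisfies at least one of the following.

- (i) $\ell(X)\ge c_1zw$.
- (ii) $\ell(X-Aze_i)\ge c_1zw$ for some $i$, where the entire path is shifted and the same policy is applied to it.
- (iii) $H<\sigma<3H$, $d(X_t)\le3z$ for all $t\le\sigma$, $d(X_\sigma)>-Bz$, and $X_\sigma$ lies in the corner of its leaf.

Suppose first that $\sigma\ge\theta+k$. The patient is then maintained for $k$ periods with $d\ge z/2$, all before period $3H$. By Lemma 1, this costs at least $ckz\Delta/w\ge czw$, so (i) holds.

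Otherwise $\sigma<\theta+k\le3H$, and $d(X_t)\le3z$ for all $t\le\sigma$. If $d(X_\sigma)\le-Bz$, Lemma 1 again gives (i). If not, then $\sigma>H$ because $Bz\le1$. In that case (iii) holds unless $X_\sigma$ lies outside the corner of its leaf.

In this last case, some coordinate $i$ of $X_\sigma$ exceeds the lower endpoint of the leaf by more than $Az$. So $X_\sigma-Aze_i$ lies in the same excluding leaf, and the shifted path is excluded in some period $\sigma'\le\sigma$. By (1),
$$d(X_{\sigma'}-Aze_i)\le3z-\kappa Az=-Bz .$$
Lemma 1 now gives (ii).

Shifting a path changes only its starting point. On $\{\|x\|\le C_0+3\}$, the density of $X_0$ at $x$ is at most $C$ times its value at $x-Aze_i$. By a change of variables, Markov's inequality and (2),
$$\mathbb P\big(G\cap\{\text{(i) or (ii)}\}\big)\le C\,\mathbb P\big(\ell(X)\ge c_1zw\big)\le\frac{C\,\mathrm{Loss}(\pi)}{zw}. \tag{14}$$

**Step 3: few paths reach a corner.** Let $Z_t$ be the union of the corners of the $\nu_t$ leaves counted in period $t$, each enlarged by $z$ in every direction. Its volume is at most $C\nu_tz^p$. For $H<t<4H$, define
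$$E_t=\big\{X_t\in Z_t,\quad d(X_t)\ge-(B+1)z,\quad d(X_s)\le4z\text{ for all }s\le t\big\}.$$
The density of $X_0$ is bounded and $g_1$ is even. Reversing the path therefore gives
$$\mathbb P(E_t)\le C\int_{Z_t\cap\{d\ge-(B+1)z\}}\mathbb P_x\big(d(X_s)\le4z\text{ for all }s\le t\big)\,dx .$$
The integrand is at most $\mathbb P_{x-5z\mathbf 1}(\tau^\star\ge H)$. By Part 3 of Lemma 1 with $r=(B+6)w$, this is at most $Cw$. Thus $\mathbb P(E_t)\le C\nu_tz^pw$.

Event (iii) is determined at time $\sigma$. Given (iii), with probability at least $c$ the path stays within distance $z$ of $X_\sigma$ for the next $k-1$ periods. In that case all $k$ events $E_\sigma,\dots,E_{\sigma+k-1}$ occur. Since $H/k\le1/w^2$,
$$\mathbb P(\text{iii})\le\frac Ck\sum_{H<t<4H}\mathbb P(E_t)\le\frac{Cz^pwH\bar\nu(z)}k\le C\,\frac zw\,z^{p-1}\bar\nu(z). \tag{15}$$

Combining (13), (14) and (15) yields
$$c\,\frac zw\le\frac{C\,\mathrm{Loss}(\pi)}{zw}+C\,\frac zw\,z^{p-1}\bar\nu(z).$$
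Multiplying by $zw$ completes the proof. ∎

### Proof of Proposition 3

The optimal policy now maintains exactly when $f\ge0$, and a wrong action in period $t$ costs $\rho^t\Delta|f(X_t)|$. By Assumption 1, there is a constant $C_1$ such that, for all $0<z\le1$, the set
$$D=\{\|x\|\le C_1,\ -2z\le f(x)\le-z\}$$
has volume at least $cz$. Let $O_t$ be the set of states with $\|x\|\le C_1+3L$ and $|f(x)|\ge z$ at which $T_t$ chooses the wrong action.

Take $x\in D$. If $x$ is maintained, then $x\in O_t$. If $x$ is excluded and lies outside the corner of side $3Lz$ of its leaf, then $x-3Lze_i$ lies in the same leaf for some $i$. At that point $f\ge z$, so it belongs to $O_t$. Hence
$$cz\le(p+1)\operatorname{vol}(O_t)+K(3Lz)^p .$$
Taking $z$ to be a small constant multiple of $K^{-1/(p-1)}$ gives $\operatorname{vol}(O_t)\ge cz$. For $t<H$, the density of $X_t$ is at least $c$ on $O_t$. Each of these $H$ periods therefore loses at least $c\Delta z^2$, and the total loss is at least $cz^2$. ∎
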